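# Exact convergence rates of projection methods for monotone equations with subanalytic or smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free projection methods for a monotone equation $F(x)=0$, $x\in C\subset\mathbb R^n$, converge linearly under a local error bound. This paper determines the asymptotic order of the error $\|x_k-\bar x\|$ without that bound. We assume that $F$ is locally Lipschitz, that a solution exists, and that the search directions satisfy the usual sufficient descent and boundedness conditions, as three-term Dai-Kou-type directions do. If $F$ and $C$ are subanalytic, every run either converges linearly or has error of exact order $k^{-\beta}$, where $\beta$ lies in a finite set of rationals that does not depend on the method. If the solution is also unique, all methods have the same worst exponent. If $F$ is analytic and $C$ is given by finitely many convex analytic inequalities, then $\beta$ is one of $\frac12,\frac14,\frac16,\dots$ If $F$ is only $C^\infty$ and $C$ is a polyhedron, the exponents belong to the same list, and the only further possibility is convergence slower than every power. For polynomial $F$ of degree $D\ge2$ on a polyhedron, the error is $O(k^{-1/(D-1)})$ in every dimension. The dichotomy also holds for semialgebraic averaged maps with a fixed point, and we apply it to a primal-dual de-blurring iteration.

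**Keywords:** Monotone equations, Projection method, Exact convergence rate, Error bound, Normal form

## 1. Introduction

Many models of equilibrium and of image recovery lead to the problem

$$F(x)=0,\qquad x\in C,\tag{1}$$

where $C\subset\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0\qquad\forall x,y\in\mathbb R^n.\tag{2}$$

For large $n$, a common approach combines the hyperplane projection step of Solodov and Svaiter [2] with a conjugate gradient direction $d_k$. Ahmed *et al.* [1] do this with a three-term version of the direction of Dai and Kou [3]. Their convergence analysis uses two properties of the direction:

$$F(x_k)^Td_k\le-\vartheta\|F(x_k)\|^2,\qquad \|d_k\|\le\psi\|F(x_k)\|,\tag{3}$$

with constants $\vartheta,\psi>0$. They prove global convergence, and a linear rate under the local error bound $\tau\operatorname{dist}(x,\bar C)\le\|F(x)\|$, where $\bar C$ is the solution set. Jin *et al.* [4] study a general framework of such methods.

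The error bound already fails for $F(x)=x-\sin x$. It is then natural to ask how fast these methods converge, and whether a better direction improves the rate.

Borwein *et al.* [5] proved the upper bound $O(k^{-\gamma/(2(1-\gamma))})$ for averaged iterations under a Hölder error bound with exponent $\gamma<1$. Such a bound does not identify the rate of a given run. Moreover, for a general polynomial system of degree $D$ the exponent $\gamma$ can be as small as $D^{-n}$, as the map $(x_1^D,\,x_1-x_2^D,\dots,x_{n-1}-x_n^D)$ shows.

Exact rates are known in special configurations. Bauschke *et al.* [6] treat problems built from a convex function of one variable. Ochiai *et al.* [7] treat alternating projections between a subspace and certain semialgebraic sets.

For gradient flows much more is known. Kurdyka *et al.* [8] attached a characteristic exponent to each analytic gradient trajectory and proved that its secants converge; see Refs. [9, 10] for extensions. Ghisi *et al.* [11] proved an alternative between exponential and power decay for certain parabolic gradient flows. These arguments use a potential, which a monotone map need not have. The secants of our iterations need not converge (Problem 4 below).

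The main contribution of this paper is a classification of the rates of individual runs. The constraints may be active, and the directions are arbitrary subject to Eq. (3).

| Data near the limit | Behaviour of a run that does not converge linearly | Result |
|---|---|---|
| $F$ and $C$ subanalytic | exact order $k^{-\beta}$, with $\beta$ in a finite set of rationals | Theorem 1 |
| $F\in C^\infty$, $C$ polyhedral | exact order $k^{-1/(2m)}$ with $m\in\mathbb N$, or slower than every power | Theorem 2 |
| $F$ analytic, finitely many convex analytic inequalities | exact order $k^{-1/(2m)}$ with $m\in\mathbb N$ | Theorem 3 |

Theorem 4 shows that, for subanalytic data with a unique solution, no direction satisfying Eq. (3) improves the worst exponent. All these statements are asymptotic, with constants depending on the problem and the run. They concern the distance to the limit, not the residual.

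Three ingredients have known antecedents. Lemma 1(b) adapts the ergodic estimate for extragradient methods [12]. The rescaling in Lemma 2 is in the spirit of Bénilan and Crandall [13]. Lemma 6 extends Schulz's normal form for smooth convex functions [14] to monotone maps.

Section 2 describes the methods, and Section 3 proves the theorems. Section 4 examines their sharpness on test problems. Section 5 treats splitting methods and de-blurring, and Section 6 concludes.

## 2. A class of projection methods and its algorithm

We write $P_C$ for the projection onto $C$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A sequence *converges linearly* to $\bar x$ if $\|x_{k+1}-\bar x\|\le q\|x_k-\bar x\|$ for some $q<1$ and all large $k$. This includes finite termination.

**Assumption 1.** The solution set $\bar C$ is nonempty.

**Assumption 2.** The map $F$ is monotone and locally Lipschitz on $\mathbb R^n$.

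**Algorithm 1**

1. Choose $x_0\in C$, $\zeta>0$, $\delta\in(0,1)$ and $\phi\in(0,2)$. Set $k=0$.
2. If $F(x_k)=0$, keep all later iterates equal to $x_k$. Otherwise choose $d_k$ satisfying Eq. (3).
3. Set $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\delta,\delta^2,\dots$ such that $-F(z_k)^Td_k\ge\zeta\alpha_k\|d_k\|^2$.
4. Set
$$x_{k+1}=P_C[x_k-\sigma_kF(z_k)],\qquad \sigma_k=\phi\,\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$
5. Increase $k$ by one and return to step 2.

A *method* is a choice of the parameters and of a rule for $d_k$, such that $\vartheta$ and $\psi$ can be fixed on each bounded set of starting points. For Lipschitz $F$, the scheme of Ref. [1] is a method in this sense, by Eqs. (25) and (36) there.

The analysis uses only the following structure, which also allows set-valued operators. Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be closed and monotone, meaning that $(v-v')^T(z-z')\ge0$ for all $(z,v),(z',v')\in\Gamma$. Put $\bar C=\{x\in C:(x,0)\in\Gamma\}$, and keep Assumption 1 throughout. For Eq. (1), $\Gamma$ is the graph of $F$ and Assumption 2 is in force.

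**Definition.** Let $\kappa\in(0,1]$. A *$\kappa$-run* is a sequence $x_k\in C$, together with $(z_k,v_k)\in\Gamma$ and $\sigma_k\in[\kappa,1/\kappa]$, such that

$$x_{k+1}=P_C[x_k-\sigma_kv_k],\qquad v_k^T(x_k-z_k)-\frac{\sigma_k}2\|v_k\|^2\ge\kappa\omega_k^2,\tag{4}$$

where $\omega_k^2=\|v_k\|^2+\|x_k-z_k\|^2$. A *run* is a $\kappa$-run for some $\kappa$.

Every tail of a $\kappa$-run is a $\kappa$-run, and $\kappa$ may always be decreased.

**Proposition 1.** (a) Every $\kappa$-run satisfies

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+2\sigma_k\big(v_k^T(y-z_k)-\kappa\omega_k^2\big)\qquad\forall y\in C,\tag{5}$$

and converges to a point of $\bar C$.

(b) Under Assumptions 1 and 2, every method generates runs, with a common $\kappa$ on each bounded set of starting points.

**Proof.** (a) Expand the right side of $\|x_{k+1}-y\|^2\le\|x_k-\sigma_kv_k-y\|^2$ and use Eq. (4) to obtain Eq. (5). For $y\in\bar C$, monotonicity gives $v_k^T(y-z_k)\le0$. Hence $\|x_k-y\|$ is nonincreasing and $\omega_k\to0$. Since $\Gamma$ is closed, a cluster point of $\{x_k\}$ lies in $\bar C$, and it is therefore the limit.

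(b) Suppose $F(x_k)\neq0$, and put $u=x_k-z_k$ and $v=F(z_k)$. The line search terminates by continuity and gives $v^Tu\ge\zeta\|u\|^2>0$. The left side of the inequality in Eq. (4) equals $(1-\phi/2)v^Tu>0$. As in (a), the distance to each solution is therefore nonincreasing. By Eq. (3), all trial points then lie in a fixed ball, on which $F$ has a Lipschitz constant $L$.

If $\alpha_k<1$, rejection of the step $\alpha_k/\delta$ gives $\vartheta\|F(x_k)\|^2\le(L+\zeta)(\alpha_k/\delta)\|d_k\|^2$. Thus

$$\alpha_k\ge\underline\alpha:=\min\Big\{1,\frac{\delta\vartheta}{(L+\zeta)\psi^2}\Big\}.$$

Since $\|d_k\|\ge\vartheta\|F(x_k)\|$, we obtain $\zeta\|u\|\le\|v\|\le\Lambda\|u\|$ with $\Lambda=L+1/(\underline\alpha\vartheta)$. It follows that

$$\phi\zeta/\Lambda^2\le\sigma_k\le\phi/\zeta,\qquad v^Tu\ge\zeta\omega_k^2/(1+\Lambda^2).$$

This proves Eq. (4) for a suitable $\kappa$. If $F(x_k)=0$, take $z_k=x_k$, $v_k=0$ and $\sigma_k=1$. ∎

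## 3. Convergence results

Fix $\kappa$ and a solution $\bar x$. We translate so that $\bar x=0$, and write $r_k=\|x_k\|$. Eq. (5) with $y=0$ gives

$$r_{k+1}^2\le r_k^2-2\sigma_k(v_k^Tz_k+\kappa\omega_k^2),\qquad v_k^Tz_k\ge0.\tag{6}$$

In particular, $r_k$ is nonincreasing, $\omega_k\le r_k/\kappa$ and $\|z_k\|\le2r_k/\kappa$. Also, $\|x_{k+1}-x_k\|\le\omega_k/\kappa$.

For $y\in C\setminus\{0\}$, define the normalized gap

$$s(y)=\sup\left\{\frac{v^T(y-z)-\kappa\big(\|v\|^2+\operatorname{dist}(z,C)^2\big)}{\|y\|+\|z\|}\ :\ (z,v)\in\Gamma,\ \|z\|^2+\|v\|^2\le\|y\|\right\}.\tag{7}$$

It is finite and nonnegative. The first lemma shows that a point with small gap holds back nearby runs, and that a run which hardly moves produces such a point.

**Lemma 1.** Let $c_0=5/\kappa^3$. Every $\kappa$-run has the following properties.

(a) If $y\in C\setminus\{0\}$ and $c_0r_0^2\le\|y\|$, then

$$\|x_k-y\|^2\le\|x_0-y\|^2+c_0\,k\,s(y)(\|y\|+r_0).$$

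(b) Let $k\ge1$ and $\hat y=\sum_{i<k}\sigma_ix_i/\sum_{i<k}\sigma_i$. If $\|\hat y\|\ge r_0/2>0$, then

$$s(\hat y)\le c_0\|x_k-x_0\|/k.$$

**Proof.** (a) Each pair $(z_i,v_i)$ is admissible in Eq. (7), and $\operatorname{dist}(z_i,C)\le\|x_i-z_i\|$. Hence

$$v_i^T(y-z_i)-\kappa\omega_i^2\le s(y)(\|y\|+2r_0/\kappa).$$

Insert this in Eq. (5) and sum.

(b) Let $(z,v)\in\Gamma$, $w=P_C(z)$ and $E^2=\|v\|^2+\|z-w\|^2$. By monotonicity and the Cauchy–Schwarz inequality,

$$\begin{aligned}v_i^T(w-z_i)&\le v^T(z-x_i)+v^T(x_i-z_i)+v_i^T(w-z)\\&\le v^T(z-x_i)+\kappa E^2+\omega_i^2/(4\kappa).\end{aligned}$$

Insert this in Eq. (5) with $y=w$ and sum. Since $\sum_{i<k}\sigma_i\omega_i^2\le(r_0^2-r_k^2)/(2\kappa)$, we get

$$2\Big(\sum_{i<k}\sigma_i\Big)\big(v^T(\hat y-z)-\kappa E^2\big)\le\Big(1+\frac1{4\kappa^2}\Big)(r_0^2-r_k^2)+2(x_k-x_0)^Tw.$$

Now $r_0^2-r_k^2\le2r_0\|x_k-x_0\|$ and $\|w\|\le\|z\|$. The right side is therefore at most $8\kappa^{-2}\|x_k-x_0\|(\|\hat y\|+\|z\|)$. The claim follows from $\sum_{i<k}\sigma_i\ge\kappa k$. ∎

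For a unit vector $e$, $\varepsilon\in(0,1)$ and $t>0$, put

$$\gamma_{e,\varepsilon}(t)=\inf\{s(y):y\in C,\ \|y-te\|\le\varepsilon t\},$$

with $\inf\emptyset=\infty$. A *scale* consists of numbers

$$1=p_0<p_1<\dots<p_\ell<p_{\ell+1}=\infty$$

and sets $S_1,\dots,S_{\ell+1}$ of unit vectors, possibly empty, with two properties.

**(S1)** Let $0\le i\le\ell$. If a sequence of points $y\in C\setminus\{0\}$ satisfies $y\to0$, $y/\|y\|\to e$ and $s(y)=o(\|y\|^{p_i})$, then $e\in S_{i+1}$.

**(S2)** If $e\in S_i$, $\varepsilon\in(0,1)$ and $p\le p_i$ is finite, then $\gamma_{e,\varepsilon}(t)=O(t^p)$ as $t\downarrow0$.

Lemmas 2–4 assume that a scale exists; scales are constructed afterwards. The main difficulty is that a run might turn around the solution without approaching it. The next lemma rules this out.

**Lemma 2.** Let $0\le i\le\ell$ and $a>0$. Consider a sequence of $\kappa$-runs with $0<r_0\to0$ and $x_0/r_0\to e$. Put $T=\lceil ar_0^{1-p_i}\rceil$. If $r_T/r_0\to1$, then $e\in S_{i+1}$.

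**Proof.** Write $r=r_0$. We use induction on $i$.

If $i=0$, then $r_1/r\to1$. Eq. (6) gives $\omega_0=o(r)$, so $\|x_1-x_0\|=o(r)$. Lemma 1(b) with $k=1$ gives $s(x_0)=o(r)$, and (S1) applies.

Let $i\ge1$ and $p=p_i>1$. Since $r_k$ is nonincreasing, the hypothesis also holds for $i-1$. Hence $e\in S_i$. Fix $\varepsilon,\theta\in(0,1)$. By (S2), for small $r$ there is $y\in C$ with

$$\|y-\theta re\|\le\varepsilon\theta r,\qquad s(y)\le M(\theta r)^p,$$

where $M$ does not depend on $\theta$. For small $r$ we also have $c_0r^2\le\|y\|\le2r$ and $T\le2ar^{1-p}$. Expanding the squares in Lemma 1(a) gives, for all $k\le T$,

$$2(x_0-x_k)^Ty\le r^2-r_T^2+6ac_0M\theta^pr^2.$$

Divide by $2\theta r^2$ and use $\|x_0-x_k\|\le2r$. Along the sequence of runs, this yields

$$\limsup\ \max_{k\le T}\frac{(x_0-x_k)^Te}{r}\le2\varepsilon+3ac_0M\theta^{p-1}.$$

Let $\theta\to0$ and then $\varepsilon\to0$. We obtain $\min_{k\le T}x_k^Te\ge(1-o(1))r$. Since $\|x_k\|\le r$, it follows that

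$$\max_{k\le T}\|x_k-re\|=o(r).$$

Lemma 1(b) with $k=T$ now gives a point $\hat y=re+o(r)$ of $C$ with $s(\hat y)=o(r/T)=o(r^p)$. By (S1), $e\in S_{i+1}$. ∎

**Lemma 3.** Let $1\le i\le\ell+1$ with $S_i\ne\emptyset$, and let $p\in(p_{i-1},p_i]$ be finite. There are $\rho,c>0$ such that every $\kappa$-run with

$$0<r_0<\rho,\qquad\operatorname{dist}(x_0/r_0,S_i)<1/20\tag{8}$$

satisfies $r_k\ge c\min\{r_0,k^{-1/(p-1)}\}$ for all $k\ge1$. The starting points in Eq. (8) form a nonempty relatively open subset of $C$.

**Proof.** The last statement follows from (S2). Call $x\in C\setminus\{0\}$ *good* if $\operatorname{dist}(x/\|x\|,S_i)<1/20$.

Apply (S2) with $\varepsilon=1/10$ to the points of a finite $1/20$-net of $S_i$. This gives $M>0$ such that every good $x_0$ of small norm $r$ has a point $y\in C$ with

$$\|y-x_0\|\le r/5,\qquad s(y)\le Mr^p.$$

Put $a=1/(240c_0M)$ and $T=\lceil ar^{1-p}\rceil$. For small $r$ and $k\le2T$, Lemma 1(a) gives $\|x_k-y\|^2\le r^2/25+r^2/20=(3r/10)^2$. Therefore

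$$r_k\ge r/2\qquad(k\le2T).\tag{9}$$

We claim that, if $\rho$ is small enough, some $x_k$ with $T\le k\le2T$ is good. Otherwise there is a sequence of counterexamples with $r\to0$. Put $T'=\lceil(r/2)^{1-p_{i-1}}\rceil$, so that $T/T'\to\infty$. The interval $[T,2T]$ contains $\lfloor T/T'\rfloor$ consecutive blocks of length $T'$. By Eq. (9), one such block $[j,j+T']$ satisfies

$$r_{j+T'}/r_j\ge2^{-1/\lfloor T/T'\rfloor}\to1.$$

Also $T'\ge\lceil r_j^{1-p_{i-1}}\rceil$. Pass to a subsequence on which $x_j/r_j\to e$. Lemma 2, applied to the tails starting at $j$, gives $e\in S_i$. Thus $x_j$ is eventually good, a contradiction.

Repeating the argument from each new good point gives indices $0=k_0<k_1<\cdots$ with

$$k_{j+1}-k_j\ge ar_{k_j}^{1-p},\qquad r_{k_{j+1}}\ge r_{k_j}/2.$$

For $k\le k_1$ we have $r_k\ge r_0/2$. For $k_{j+1}\le k\le k_{j+2}$ we have $r_k\ge r_{k_j}/4\ge\frac14(a/k)^{1/(p-1)}$. ∎

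**Lemma 4.** Let a $\kappa$-run converge to $0$, with $r_k>0$ for all $k$. Let $i$ be the largest index such that $S_i$ contains a cluster point of $x_k/r_k$, and let $i=0$ if there is none.

(a) If $i=0$, the run converges linearly.

(b) If $1\le i\le\ell$, then $r_k\asymp k^{-1/(p_i-1)}\asymp\|x_k-x_{\lfloor k/2\rfloor}\|$ for large $k$.

(c) If $i=\ell+1$, then $k^\beta r_k\to\infty$ for every $\beta>0$.

**Proof.** Suppose $i\le\ell$ and put $p=p_i$. No cluster point lies in $S_{i+1}$. Lemma 2, applied to tails of the run, therefore gives

$$\limsup_{k\to\infty}\ r_{k+\lceil ar_k^{1-p}\rceil}\big/r_k<1\qquad\text{for every }a>0.\tag{10}$$

For $i=0$ and $a=1$ this is (a).

Let $1\le i\le\ell$. Starting from a large $k_0$, define $k_{j+1}=k_j+\lceil r_{k_j}^{1-p}\rceil$. By Eq. (10), the numbers $r_{k_j}^{1-p}$ grow at least geometrically, so $k_{j+1}\lesssim r_{k_j}^{1-p}$. For $k_j\le k\le k_{j+1}$ this gives $k\lesssim r_k^{1-p}$, which is the upper bound on $r_k$. Some tail of the run satisfies Eq. (8), so Lemma 3 gives the lower bound.

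Next choose $a$ so small that $\lceil ar_j^{1-p}\rceil\le j$ for large $j$. Eq. (10) gives $r_{2j}\le qr_j$ with $q<1$. For $j=\lfloor k/2\rfloor$ we obtain $(1-q)r_j\le\|x_k-x_j\|\le2r_j$, which completes (b).

For (c), apply Lemma 3 with arbitrarily large $p$. ∎

We now construct a scale for subanalytic data.

**Assumption 3.** The intersections of $\Gamma$ and $C$ with some closed balls of positive radius, centred at $(\bar x,0)$ and $\bar x$ respectively, are subanalytic.

This covers analytic data, semialgebraic data, and maps built from analytic functions by finitely many maxima, minima and absolute values.

We use standard facts from van den Dries and Miller [15]. Bounded subanalytic sets and all semialgebraic sets are globally subanalytic. This class is closed under first-order definitions, and so under taking suprema and infima. Finally, it has *uniform asymptotics* [15, 5.2]: if $f(a,t)$ is globally subanalytic, there is a finite set $Q\subset\mathbb Q$ such that, for each parameter $a$, either $f(a,t)=0$ for all small $t>0$, or $f(a,t)\sim ct^q$ as $t\downarrow0$ with $c\ne0$ and $q\in Q$.

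**Theorem 1.** Under Assumption 3 there is a finite set $B$ of positive rationals, depending only on $\Gamma$, $C$ and $\bar x$, with the following property. Every run converging to $\bar x$ either converges linearly or satisfies

$$\|x_k-\bar x\|\asymp k^{-\beta}\asymp\|x_k-x_{\lfloor k/2\rfloor}\|\qquad(k\to\infty)$$

for some $\beta\in B$. If $\Gamma$ and $C$ are semialgebraic, one finite set $B$ serves for all solutions.

**Proof.** For small $t$, the function $\min\{1,\gamma_{e,\varepsilon}(t)\}$ involves only the parts of $\Gamma$ and $C$ near the origin. It is therefore globally subanalytic in $(t,e,\varepsilon,\kappa)$. For semialgebraic data, include $\bar x$ among the parameters. Let $p_1<\dots<p_\ell$ be the elements of the associated set $Q$ that exceed $1$. They do not depend on $\kappa$.

Now fix $\kappa$. For $1\le i\le\ell$, let $S_i$ consist of the unit vectors $e$ such that $\gamma_{e,\varepsilon}(t)=O(t^{p_i})$ for every $\varepsilon$. Let $S_{\ell+1}$ consist of those for which every $\gamma_{e,\varepsilon}$ vanishes for small $t$. Then (S2) holds by definition.

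In the situation of (S1), $\gamma_{e,\varepsilon}(t)=o(t^{p_i})$ along the sequence $t=\|y\|$. By uniform asymptotics, $\gamma_{e,\varepsilon}$ either vanishes for small $t$ or has an exponent in $Q$ larger than $p_i$. This holds for every $\varepsilon$, so $e\in S_{i+1}$.

Lemma 4 now applies, with $B=\{1/(p_i-1):1\le i\le\ell\}$. It remains to exclude its case (c). Suppose $e\in S_{\ell+1}$ is a cluster point. Choose a large $j$ with $\|x_j/r_j-e\|\le1/10$ and $\gamma_{e,1/10}(r_j)=0$. There are points $y\in C$ with $\|y-x_j\|\le r_j/5$ and arbitrarily small $s(y)$. For any given $k\ge j$, Lemma 1(a) gives $\|x_k-y\|\le3r_j/10$ for one of them. Hence $r_k\ge r_j/2$ for all $k\ge j$, contrary to convergence. ∎

For smooth maps the exponents can be identified. We start with an inequality in the plane.

**Lemma 5.** For each $D$ there is $c_D$ with the following property. Let $f:\mathbb R^2\to\mathbb R^2$ be a polynomial map of degree at most $D$ that is monotone on $[-1,1]^2$, with $f(0)=0$ and $f'(0)$ symmetric. Then

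$$\max_{[-1,1]^2}\|f\|\le c_D\big(f_1(1,0)+f_2(0,1)\big).$$

**Proof.** These maps form a closed cone in a finite-dimensional space, on which $f_1(1,0)$ and $f_2(0,1)$ are nonnegative linear functionals. By compactness, it suffices to show that $f=0$ when both vanish.

In that case the nondecreasing polynomials $f_1(t,0)$ and $f_2(0,t)$ vanish on $[0,1]$. So $f'(0)$ is symmetric and positive semidefinite with zero diagonal, and hence is zero.

Let $w$ be $(1,0)$ or $(0,1)$. The nonnegative function $u\mapsto(f(u)-f(w))^T(u-w)$ vanishes at $u=0$. Its gradient there is $-f(w)-f'(0)^Tw$, so $f(w)=0$.

Thus $f$ vanishes at the three vertices $w$ of a triangle. For $u$ inside the triangle, the three numbers $f(u)^T(u-w)$ are nonnegative, and a combination of them with positive weights is zero. They all vanish, so $f(u)=0$. Being polynomial, $f$ is identically zero. ∎

For a map $F$ that is smooth and monotone near $0$, with $F(0)=0$, write

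$$A=F'(0),\qquad K=\tfrac12(A-A^T),\qquad h(x)=F(x)^Tx\ge0,\qquad g(x)=h(x)+\|F(x)\|^2.$$

**Lemma 6 (normal form).** Let $F$ be $C^\infty$ and monotone near $0$, with $F(0)=0$. There are an orthonormal basis $b_1,\dots,b_n$ and numbers $m_j\in\{1,2,\dots,\infty\}$ with the following property. For each integer $N\ge2$, put

$$\mu_j=\min\{m_j,N\},\qquad\Phi_N(x)=\sum_{j=1}^n|b_j^Tx|^{2\mu_j}.$$

Then, for $x$ and $y$ near $0$,

$$g(x)+\|x\|^{2N}\asymp h(x)+\|Kx\|^2+\|x\|^{2N}\asymp\Phi_N(x),\tag{11}$$

$$|F(x)^Ty|\lesssim\Phi_N(x)+\Phi_N(y).\tag{12}$$

**Proof.** *Step 1: a polynomial model.* Let $F_0$ be the Taylor polynomial of $F$ of degree $2N-2$. Choose $M>0$ such that, near $0$,

$$\|F(x)-F_0(x)\|\le M\|x\|^{2N-1},\qquad\|F'(x)-F_0'(x)\|\le M\|x\|^{2N-2}.$$

Put

$$P(x)=F_0(x)-Kx+2M\|x\|^{2N-2}x,\qquad\pi(x)=P(x)^Tx.$$

The Jacobian of $\|x\|^{2N-2}x$ is at least $\|x\|^{2N-2}I$. Hence the polynomial map $P$ is monotone near $0$. Moreover $P'(0)$ is symmetric, and

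$$\pi(x)\asymp h(x)+\|x\|^{2N},\qquad F(x)=Kx+P(x)+O(\|x\|^{2N-1}).\tag{13}$$

For small $x$ and $y$, apply Lemma 5 to

$$f(\xi,\eta)=\big(P(\xi x+\eta y)^Tx,\ P(\xi x+\eta y)^Ty\big).$$

We obtain, for $|\xi|,|\eta|\le1$,

$$|P(x)^Ty|\lesssim\pi(x)+\pi(y),\qquad\pi(\xi x+\eta y)\lesssim\pi(x)+\pi(y).\tag{14}$$

Take $y=\tau P(x)$ with a small constant $\tau>0$. Since $\pi(y)\lesssim\|y\|^2$, the first inequality gives $\|P(x)\|^2\lesssim\pi(x)$.

Let $\Psi(x)=\pi(x)+\|Kx\|^2$. The last bound and Eq. (13) show that the first two expressions in Eq. (11) are comparable to $\Psi(x)$. Since $Kx\perp\ker K$, we have $|(Kx)^Ty|\lesssim\|Kx\|\|Ky\|$. Eqs. (13) and (14) therefore give

$$|F(x)^Ty|\lesssim\Psi(x)+\Psi(y),\qquad\Psi(\xi x+\eta y)\lesssim\Psi(x)+\Psi(y).\tag{15}$$

It remains to prove that $\Psi\asymp\Phi_N$.

*Step 2: the basis.* Let $V_m=\{e:g(te)=O(t^{2m})\}$. For $m\le N$ we may replace $g$ by $\Psi$ in this definition, so $V_m$ is a subspace by Eq. (15). As $N$ is arbitrary, we get subspaces $\mathbb R^n=V_1\supset V_2\supset\cdots$.

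Choose an orthonormal basis such that each $V_m$ is spanned by some of its vectors, and put $m_j=\sup\{m:b_j\in V_m\}$. These choices do not depend on $N$. By Eq. (15),

$$\Psi(x)\lesssim\sum_j\Psi\big((b_j^Tx)b_j\big)\lesssim\Phi_N(x).$$

*Step 3: the lower bound.* Define linear maps $\Delta_t$ by $\Delta_tb_j=t^{1/(2\mu_j)}b_j$. By Step 2, the polynomials $\Psi(\Delta_tx)/t$ are locally bounded as $t\downarrow0$. In the chosen basis, each of their coefficients is a constant times a power of $t$. They therefore converge locally uniformly to a polynomial $\Psi_0\ge0$ with $\Psi_0(\Delta_tx)=t\Psi_0(x)$.

The second inequality of Eq. (15) passes to $\Psi_0$ on all of $\mathbb R^n$. Hence the zero set of $\Psi_0$ is a subspace invariant under $\Delta_t$. If this subspace is nonzero, it contains an eigenvector $e$ of $\Delta_{1/2}$. Such an $e$ is a combination of basis vectors with a common value $\mu_j=\mu$, and $\Psi(te)=o(t^{2\mu})$.

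For $\mu=N$ this contradicts $\Psi(x)\gtrsim\|x\|^{2N}$. For $\mu<N$, note that the smooth nonnegative function $g(te)$ vanishes to even or infinite order. Thus $e\in V_{\mu+1}$, whereas $e\perp V_{\mu+1}$, again a contradiction.

So $\Psi_0$ is positive on the compact set $\{\Phi_N=1\}$. Every small $x\neq0$ equals $\Delta_tx'$ with $\Phi_N(x')=1$ and $t=\Phi_N(x)$. Uniform convergence gives $\Psi(x)\gtrsim\Phi_N(x)$. ∎

We record two consequences. The first is a bound on the gap. Apply Eq. (12) to $z$ and a large fixed multiple of $y$, and use Eq. (11). This gives

$$F(z)^Ty\le\kappa\big(g(z)+\|z\|^{2N}\big)+c\,\Phi_N(y).$$

The numerator in Eq. (7) is at most $F(z)^Ty-\kappa g(z)$, and there $\|z\|^2\le\|y\|$. Hence, for small $y\in C\setminus\{0\}$,

$$\|y\|\,s(y)\lesssim\Phi_N(y)+\|y\|^N.\tag{16}$$

For the second, let $e\in\ker A$ be nonzero and define

$$p(e)=\text{the order of vanishing of }\ t\mapsto e^TF(\bar x+te)\ \text{ at }t=0.$$

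Since $h\ge0$ and $e^TAe=0$, this order is infinite or an odd integer at least $3$. It follows that $V_2=\ker A$. Also $Ke=0$, because $A+A^T$ is positive semidefinite and $e^TAe=0$. Eq. (11) now shows that, for $m\ge2$,

$$V_m\setminus\{0\}=\{e\in\ker A\setminus\{0\}:p(e)\ge2m-1\}.\tag{17}$$

In particular, $p$ takes at most $\dim\ker A$ values. We call $e$ *feasible* if $\bar x+te\in C$ for small $t>0$.

**Theorem 2.** Let $F$ be $C^\infty$ near $\bar x$ and let $C$ be a polyhedron. Every run converging to $\bar x$ satisfies one of the following.

(a) It converges linearly.

(b) $\|x_k-\bar x\|\asymp k^{-1/(p(e)-1)}$ for a feasible unit vector $e\in\ker F'(\bar x)$ with $p(e)\in\{3,5,7,\dots\}$.

(c) $k^\beta\|x_k-\bar x\|\to\infty$ for every $\beta>0$.

At most $\dim\ker F'(\bar x)$ exponents occur in (b). Case (c) requires a feasible unit vector $e\in\ker F'(\bar x)$ with $p(e)=\infty$, and it cannot occur if $F$ is analytic near $\bar x$.

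**Proof.** Let $p_1<\dots<p_\ell$ be the finite values of $p$. Let $S_i$ be the set of feasible unit vectors $e\in\ker A$ with $p(e)\ge p_i$. We check that this is a scale.

Let $e\in S_i$ and $3\le2m-1\le p_i$. Then $e\in V_m$, and Eq. (16) with $N=2m$ gives $s(te)=O(t^{2m-1})$. This proves (S2).

For (S1), write $p_i=2m-1$ and $t=\|y\|$. Let $L\ge1$ be a local Lipschitz constant of $F$, and put

$$\lambda=\frac1{2L},\qquad\theta=\frac\lambda{10},\qquad u=F(\theta y),\qquad z=\theta y-\lambda u,\qquad v=F(z).$$

Then $\|v-u\|\le\|u\|/2$, so $v^Tu\ge\|u\|^2/2$ and $\|v\|\le3\|u\|/2$. Since $\theta y\in C$, we also have $\operatorname{dist}(z,C)\le\|u\|/2$. The pair $(z,v)$ has size $O(t)$, so it is admissible in Eq. (7). As $y-z=(1/\theta-1)z+10u$, its numerator is at least

$$h(z)+5\|u\|^2-\tfrac52\|u\|^2\ge g(z)+\tfrac14\|u\|^2.$$

The hypothesis of (S1) therefore gives $g(z)+\|u\|^2=o(t^{2m})$. In particular, $z=\theta te+o(t)$.

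Eq. (11) with $N=m+1$ shows that $b_j^Tz=o(t)$ whenever $m_j\le m$. Hence $e\in V_{m+1}$, and $p(e)\ge p_{i+1}$ by Eq. (17). Near $0$ the polyhedron $C$ coincides with a closed cone, so $e$ is feasible. This proves (S1).

The conclusions follow from Lemma 4 and, for analytic $F$, from Theorem 1. ∎

**Corollary 1.** Let $F$ be a monotone polynomial map of degree $D\ge2$ and let $C$ be a polyhedron. Every run satisfies $\|x_k-\bar x\|=O(k^{-1/(D-1)})$, where $\bar x$ is its limit. If $\bar x$ is an isolated zero of $F$, then $\|F(x)\|\gtrsim\|x-\bar x\|^D$ near $\bar x$.

**Proof.** Every finite $p(e)$ is at most $D$, so Theorem 2 gives the rate. If the zero is isolated, no polynomial $g(tb_j)$ vanishes identically. Thus each $m_j$ is finite, and $2m_j\le D+1$ by Eq. (17). Eq. (11) with large $N$ gives $\|x\|^{D+1}\lesssim g(x)\lesssim\|F(x)\|\|x\|$. ∎

Curved constraints can change the exponent. If they are analytic, however, it remains the reciprocal of an even integer.

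**Theorem 3.** Suppose that, near $\bar x$, the map $F$ is analytic and $C$ is given by finitely many inequalities $c_l(x)\le0$ with $c_l$ convex and analytic. Then every run converging to $\bar x$ either converges linearly or satisfies $\|x_k-\bar x\|\asymp k^{-1/(2m)}$ for a positive integer $m$. No constraint qualification is needed.

**Proof.** Use the scale from the proof of Theorem 1, and suppose the convergence is not linear. Then $r_k\asymp k^{-1/(p-1)}$ for a rational $p=p_i>1$, and no cluster point of $x_k/r_k$ lies in $S_{i+1}$. We must show that $p+1$ is an even integer. Fix an integer $N>p+1$.

*Step 1: a feasible curve.* Summing Eq. (6) over $[k,2k)$ gives an index $j$ in that range with

$$g(z_j)+\omega_j^2\lesssim r_k^2/k\asymp r_j^{p+1}.$$

By Eq. (11), $\Phi_N(x_j)\lesssim\Phi_N(z_j)+\omega_j^2\lesssim r_j^{p+1}$. Let $e$ be a cluster point of $x_j/r_j$ along these indices. For a suitable $M$, the point $(0,e)$ lies in the closure of

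$$\{(t,w):t>0,\ \|w\|=1,\ tw\in C,\ \Phi_N(tw)\le Mt^{p+1}\}.$$

This set is subanalytic near $(0,e)$. By the curve selection lemma, an analytic arc starting at $(0,e)$ enters it. Reparametrizing by $t$ gives a convergent Puiseux series $y(t)=te+o(t)$ with $y(t)\in C$ and $\Phi_N(y(t))=O(t^{p+1})$.

*Step 2: rounding the exponents.* For $b\in\mathbb R^n$, let $\nu(b)\in[1,\infty]$ be the order of $b^Ty(t)$. Orthogonalizing the coefficients of the series gives

$$y(t)=\sum_{j=1}^Ja_j(t)w_j.$$

Here $w_1=e,w_2,\dots,w_J$ are orthonormal, and the $a_j$ are positive for small $t$, with finite orders $1=\nu_1<\dots<\nu_J$. For small constants $\tau,\lambda>0$, define

$$\tilde y(t)=\lambda\sum_{j=1}^J\tau^jt^{\lceil\nu_j\rceil}w_j=\lambda\tau te+o(t).$$

The order $\nu(b)$ equals $\nu_j$ for the first $j$ with $b^Tw_j\ne0$. Hence $b^T\tilde y(t)=O(\lambda t^{\lceil\nu(b)\rceil})$, and $b^T\tilde y\equiv0$ if $\nu(b)=\infty$.

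Fix $\tau$ so small that the following holds for each gradient $u=\nabla c_l(0)$ with $\nu(u)<\infty$: the function $u^T\tilde y(t)$ has exact order $\lceil\nu(u)\rceil$ and the same sign as $u^Ty(t)$ for small $t$.

*Step 3: the new curve is feasible.* Only constraints active at $0$ matter. Write one of them as $c_l(x)=u^Tx+\chi(x)$, where $\chi$ is convex, analytic and nonnegative, with $\chi(0)=0$.

Suppose $\nu(u)=\infty$. Then $u$ is orthogonal to $W=\operatorname{span}\{w_1,\dots,w_J\}$, and $\chi(y(t))\equiv0$. So $\chi$ vanishes on the convex hull of an initial arc of the curve, which has interior in $W$. By analyticity, $\chi$ vanishes on $W$ near $0$. Hence $c_l(\tilde y(t))=0$.

Suppose instead that $\nu=\nu(u)<\infty$. Then $u^Ty(t)<0$ and $\chi(y(t))=O(t^\nu)$. Apply Lemma 6 to $\nabla\chi$ with an integer $N'\ge\max\{2,\nu\}$. Since $\chi(x)\le\nabla\chi(x)^Tx\le\chi(2x)$, we obtain

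$$\chi(x)+\|x\|^{2N'}\asymp\sum_j|b_j'^{\,T}x|^{2\mu_j'}$$

for some vectors $b_j'$ and positive integers $\mu_j'$. Evaluating on $y(t)$ gives $2\mu_j'\nu(b_j')\ge\nu$, and hence $2\mu_j'\lceil\nu(b_j')\rceil\ge\lceil\nu\rceil$. Therefore

$$c_l(\tilde y(t))\le(-c\lambda+c'\lambda^2)\,t^{\lceil\nu\rceil}$$

for small $t$, with $c,c'>0$ independent of $\lambda$. A small $\lambda$ makes all the constraints hold.

*Step 4: the exponent.* Put $q=\min_j2\mu_j\lceil\nu(b_j)\rceil$, using the basis and exponents of $\Phi_N$. This is an even integer. Step 1 gives $q\ge p+1$, and Step 2 gives $\Phi_N(\tilde y(t))=O(t^q)$.

If $q>p+1$, Eq. (16) gives $s(\tilde y(t))=o(t^p)$. Then (S1) puts the cluster point $e$ in $S_{i+1}$, a contradiction. Hence $p+1=q$. ∎

Finally we compare methods. The *worst exponent* of a method is the smallest $\beta$ among its runs from all starting points, or $\infty$ if they all converge linearly.

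**Theorem 4.** Let Assumptions 1–3 hold, and let $\bar x$ be the only solution of Eq. (1). Then all methods have the same worst exponent $\beta_*$. If $\beta_*<\infty$, each method has error $\asymp k^{-\beta_*}$ from every point of some nonempty relatively open subset of $C$.

If moreover $F$ is analytic near $\bar x$ and $C$ is a polyhedron, then

$$\beta_*=\min\Big\{\frac1{p(e)-1}:\ e\in\ker F'(\bar x)\text{ a feasible unit vector}\Big\},\qquad\min\emptyset=\infty.$$

**Proof.** Let $\beta_*$ be the smallest exponent among all runs, for all $\kappa$. It exists by Theorem 1, and the first claim is clear if it is infinite. Otherwise fix a run attaining it, and fix any method. By Proposition 1, one $\kappa$ serves both for this run and for all runs of the method that start near $\bar x$.

By Lemma 4, $\beta_*=1/(p_i-1)$ for an index $i$ with $S_i\ne\emptyset$. Lemma 3 gives a nonempty relatively open set from which the method has $r_k\gtrsim k^{-\beta_*}$. By minimality, these runs have exponent exactly $\beta_*$.

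In the analytic polyhedral case, $p(e)=\infty$ would force $F(te)\equiv0$ by Eq. (17). Uniqueness excludes this for feasible $e$. Theorem 2 shows that $\beta_*$ is at least the displayed minimum. Lemma 3, with the scale of Theorem 2, gives the reverse inequality. ∎

## 4. Results for test problems

The following problems illustrate the theorems and show their limits. In each, the solution is $0$.

**Problem 1.** Let $f_i(x)=x_i-\sin x_i$ and $C=\mathbb R^n_+$. This differs from Problem 2 of Ref. [1] in one coefficient. Here $F'(0)=0$ and $p(e)=3$ for every $e\ne0$. By Lemma 4, every run of every method either lands exactly on the solution or has error $\asymp k^{-1/2}$.

**Problem 2.** Let $F(x)=(x_1,x_2^3,\dots,x_n^{2n-1})$, $C=\mathbb R^n$ and $d_k=-F(x_k)$. The coordinate axes are invariant. A small nonzero start on axis $j\ge2$ gives error $\asymp k^{-1/(2j-2)}$. So the bound on the number of exponents in Theorem 2 is attained, as is the rate of Corollary 1 for odd $D$.

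**Problem 3.** Let $F(x)=(0,x_2)$ and $C=\{x\in\mathbb R^2:x_2\ge|x_1|^a\}$, with $a>1$ rational. Near $0$ on $C$ we have $\|F(x)\|\gtrsim\|x\|^a$. Eq. (6) gives $r_{k+1}^2\le r_k^2-cr_k^{2a}$, and hence $r_k\lesssim k^{-1/(2a-2)}$.

For $y=(t,t^a)$ we have $F(z)^T(y-z)\le t^{2a}/4$, so $s(y)\lesssim t^{2a-1}$. By (S1) and Lemma 3 with $p=2a-1$, the upper bound is attained. Thus every positive rational can occur in Theorem 1, and Theorem 3 needs analytic constraints.

**Problem 4.** Identify $C=\mathbb R^2$ with $\mathbb C$, and let $F(x)=(1+\mathrm i)|x|^2x$. In the frame $(x,\mathrm ix)/|x|$, the symmetric part of the Jacobian is

$$|x|^2\begin{pmatrix}3&1\\1&1\end{pmatrix},$$

so $F$ is monotone. Every nonterminating run has $r_k\asymp k^{-1/2}$ and

$$x_{k+1}=x_k\big(1-(1+\mathrm i)\sigma_kr_k^2+O(r_k^4)\big).$$

The increments of $\arg x_k$ are asymptotic to those of $\ln r_k$, so the iterates wind around the solution infinitely often. The exact rate holds although the secants have no limit.

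**Problem 5.** Let $C=\mathbb R$ and $F(x)=x^{2m+1}\ln(1/|x|)$ near $0$, extended monotonically. This map is of class $C^{2m}$. A nonterminating run satisfies $x_{k+1}=x_k-\sigma_k(1+o(1))F(x_k)$. The increments of $r_k^{-2m}/\ln(1/r_k)$ are therefore $\asymp1$, and $r_k\asymp(k\ln k)^{-1/(2m)}$. So no finite order of smoothness suffices in Theorem 2. The map $F(x)=\operatorname{sign}(x)e^{-1/x^2}$ realizes case (c) of that theorem.

## 5. Application to splitting methods and image de-blurring

A map $G$ is *averaged* if $G=(1-\lambda)I+\lambda R$, with $\lambda\in(0,1)$ and $R$ nonexpansive. Compositions of projections onto closed convex sets are averaged, and so is the Douglas–Rachford operator.

**Corollary 2.** Let $G:\mathbb R^n\to\mathbb R^n$ be semialgebraic and averaged for some inner product, and let it have a fixed point. There is a finite set $B$ of positive rationals such that every orbit $x_{k+1}=G(x_k)$ either converges linearly or satisfies

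$$\|x_k-\bar x\|\asymp k^{-\beta}\asymp\|x_k-x_{\lfloor k/2\rfloor}\|$$

with $\beta\in B$, where $\bar x$ is its limit.

**Proof.** After a linear change of variables, the inner product is the standard one. The set

$$\Gamma=\{(z,v):z-v=R(z+v)\}$$

is closed and semialgebraic. It is monotone because $R$ is nonexpansive, and $(x,0)\in\Gamma$ exactly when $G(x)=x$. Take $C=\mathbb R^n$, $z_k=(x_k+R(x_k))/2$, $v_k=x_k-z_k$ and $\sigma_k=2\lambda$. Then $x_{k+1}=x_k-\sigma_kv_k$, and the left side of the inequality in Eq. (4) equals $(1-\lambda)\omega_k^2/2$. So the orbit is a run, and Theorem 1 applies. ∎

Consider an observed image $b$, blurred by a matrix $\mathcal A$ and corrupted by impulse noise. The total variation model is

$$\min_{x\in X}\ \|\mathcal Ax-b\|_1+\eta\sum_i\|\nabla_ix\|,\qquad X=[0,1]^n,$$

where $\nabla_i$ is the discrete gradient at pixel $i$. It has the form $\min_{x\in X}\max_{u\in U}u^T(Hx-\hat b)$, where $H$ stacks $\mathcal A$ and the $\nabla_i$, $\hat b=(b,0)$, and $U$ is a product of intervals and discs. A saddle point exists because $X$ and $U$ are compact and convex. The iteration of Chambolle and Pock [16] is

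$$x_{k+1}=P_X[x_k-\tau H^Tu_k],\qquad u_{k+1}=P_U\big[u_k+\tau\big(H(2x_{k+1}-x_k)-\hat b\big)\big].$$

This map is semialgebraic. For $0<\tau\|H\|<1$ it is a proximal point step [17], and hence averaged, in the inner product with matrix

$$\begin{pmatrix}I&-\tau H^T\\-\tau H&I\end{pmatrix}.$$

By Corollary 2, for every blur, observation and starting point, the primal-dual error either decays linearly or has an exact rational power order. In the second case, the distance between iterates $k$ and $\lfloor k/2\rfloor$ measures that error up to constant factors. The solution need not be unique.

## 6. Conclusion

For subanalytic monotone equations, every run of a projection method satisfying Eq. (3) converges linearly or follows an exact power law. For analytic equations with convex analytic constraints, the exponent is the reciprocal of an even integer. On polyhedra it can be read from restrictions of $F$ to lines in the kernel of the Jacobian.

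When a subanalytic problem has a unique solution, the worst exponent is a property of the problem alone. No choice of the Dai-Kou parameter, spectral factor or third term can improve it while Eq. (3) holds. Directions that violate Eq. (3), and the exact order of the residual under active constraints, are not treated here.
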